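# A Sharp Evaluation Bound for Stationary Points of the Norm Function of Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems $F(y)=0$ with a bounded level set and a symmetric, bounded, Lipschitz Jacobian, which may be singular. In dimension at least $C\ln^2(1/\varepsilon)$, every method needs order $\varepsilon^{-2}$ evaluations in the worst case to obtain $\|F'(y)F(y)\|\le\varepsilon$. This holds even for randomized methods that receive all derivatives, and even for solvable systems. A derivative-free norm descent method attains the bound. For Jacobians of Hölder smoothness $s>0$, the exact order is $\varepsilon^{-(1+s)/s}$, with derivatives allowed when $s>1$. In the Lipschitz case we also reduce smooth minimization in any fixed dimension to symmetric equations with one more variable.

**Key words** symmetric equations, norm descent method, singular Jacobian, evaluation complexity, lower bound

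## 1 Introduction

The Gauss-Newton based BFGS methods in References [1–3] treat the system

$$F(y)=0,\qquad y\in\mathbb R^n, \tag{1.1}$$

whose Jacobian $F'(y)$ is symmetric. They work with the norm function $\theta(y)=\frac12\|F(y)\|^2$. Symmetry gives $\nabla\theta=F'F$, so one extra value of $F$ yields the approximation

$$\big(F(y+\lambda F(y))-F(y)\big)/\lambda\approx\nabla\theta(y). \tag{1.2}$$

Wei, Yuan and Lian [1, Theorem 4.1] state that their norm descent method satisfies

$$\liminf_{k\to\infty}\|\nabla\theta(y_k)\|=0. \tag{1.3}$$

They present this as the guarantee that survives when the Jacobian is singular, and they give no rate. We ask for the best rate that any method can attach to (1.3).

We keep parts (A)–(C) of their Assumption 1 and quantify the smoothness of $F'$. We omit their part (D), which forces uniform nonsingularity. When that condition holds globally, linear rates are available [4], and our lower bound does not concern that case.

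Call $y$ *$\varepsilon$-stationary* if $\|\nabla\theta(y)\|\le\varepsilon$. For Lipschitz Jacobians, upper bounds of order $\varepsilon^{-2}$ are standard, as are slow examples for particular methods [5, 6]. For general smooth objectives, Carmon, Duchi, Hinder and Sidford [7] proved a matching lower bound for all methods. References [8, 9] report such bounds in fixed dimension. Yudin and Gasnikov [10] proved the order $\varepsilon^{-2}$ for Gauss-Newton type methods, using one equation in many unknowns.

These bounds leave open whether symmetry permits a faster method. The only bound for all methods on symmetric systems that we know of comes from linear systems with condition number of order $1/\varepsilon$ [11, 12]. It has order $\varepsilon^{-1}$, and it disappears once the Jacobian can be evaluated.

In this paper, we show that symmetry does not improve the order, not even by a logarithm. Under Assumption 1 below and for $n\ge C\ln^2(1/\varepsilon)$, the complexity is $\Theta(\varepsilon^{-(1+s)/s})$, where $s=1$ is the Lipschitz case. On the hard systems every $\varepsilon$-stationary point has a small relative residual, yet no method can reduce the residual appreciably at a lower order of cost.

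The obstacle is a loss of one derivative. Write $y=(x,z)$ with $z$ scalar, and suppose that the last component of $F(x,0)$ is a hard function $\psi(x)$. Symmetry then puts a term close to $z\nabla\psi(x)$ into the other components. Thus $\psi$ must be smoothed for $z\ne0$, and the smoothing must not reveal where its stationary points are. We borrow flat gates, hidden random directions and radial truncation from Reference [7]. We replace its chain by a tree whose levels have different length scales, and in which each finished subtree is erased.

The next section gives the assumptions and an embedding lemma. Section 3 states algorithms that attain the bound. Section 4 constructs the tree function, and Section 5 proves the lower bound. Section 6 treats fixed dimension and shows why the chain of Reference [7] does not suffice.

## 2 Assumptions and a symmetric embedding

Norms are Euclidean norms or the induced operator norms. Fix $s>0$ and put
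$$p=\lceil s\rceil,\qquad \nu=s+1-p\in(0,1],\qquad \alpha=\min\{s,1\}.$$

**Assumption 1** (A) $\|F(0)\|\le1$, and the set $\{y:\theta(y)\le\theta(0)\}$ is bounded.

(B) $F\in C^p(\mathbb R^n,\mathbb R^n)$, and $F'(y)$ is symmetric for all $y$.

(C) For all $y,\bar y$, we have $\|D^kF(y)\|\le1$ for $1\le k\le p$, and $\|D^pF(y)-D^pF(\bar y)\|\le\|y-\bar y\|^\nu$.

By (B), $F=\nabla f$ for a potential $f$ with $f(0)=0$. A *method* chooses evaluation points adaptively, possibly at random, and then outputs a point. An *evaluation* at $y$ may return any information that is the same for potentials that agree near $y$. This includes $f(y)$, $F(y)$ and all derivatives that exist.

Define the odd function $B$ by $B(0)=B'(0)=0$ and $B''(z)=\operatorname{sgn}(z)|\tanh z|^\alpha$. Then

$$|B''(z)|\ge\tfrac12\min\{1,|z|\}^\alpha,\qquad 1+B'(z)\ge\max\{1,|z|/2\}. \tag{2.1}$$

A subscript $z$ denotes a partial derivative.

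**Lemma 2.1** Let $L\ge1$, and let $h(x,z)$ be a $C^2$ function that is odd in $z$. Suppose that $\|D^2h\|\le L$ and that $D^2h$ is $\alpha$-Hölder with constant $L$. Put
$$f=h+9L^2B(z),\qquad F=\nabla f,\qquad \psi(x)=h_z(x,0).$$
Then $F(x,0)=(0,\psi(x))$. At every point $(x,z)$ where $f_z\ge1+B'(z)$, we have

$$|z|\le4\|\nabla\theta\|,\qquad f_z\,\|\nabla\psi(x)\|\le9\|\nabla\theta\|. \tag{2.2}$$

**Proof** Oddness gives $\nabla_xh(x,0)=0$ and $h_{zz}(x,0)=0$. The first claim follows, and so does $\|\nabla_xh\|\le L|z|$.

Put $E=f_z|B''(z)|$. By (2.1), $|z|\le4E$ and
$$\|D^2h(x,z)-D^2h(x,0)\|\le2L\min\{1,|z|\}^\alpha\le4L|B''(z)|.$$
The components of $\nabla\theta$ are
$$\theta_z=f_z(9L^2B''+h_{zz})+(\nabla_xh_z)^T\nabla_xh,\qquad \nabla_x\theta=f_z\nabla_xh_z+(D_x^2h)\nabla_xh.$$
Therefore
$$|\theta_z|\ge(9L^2-4L-4L^2)E\ge L^2E,$$
$$\|\nabla_x\theta-f_z\nabla\psi\|\le(4L+4L^2)E\le8|\theta_z|.$$
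These inequalities imply (2.2). ∎

## 3 The statement of algorithms

The arguments in this section are standard (compare Reference [6]). We include them to show that the lower bound is attained on the same class. Let $0<\varepsilon\le1$.

**Algorithm 1** (for $s\le1$)

Step 0 Put $y_0=0$, $\tau=(\varepsilon/12)^{1/s}$ and $k=0$.

Step 1 Compute $q_k=(F(y_k+\tau F(y_k))-F(y_k))/\tau$. If $\|q_k\|\le\varepsilon/2$, output $y_k$.

Step 2 Put $y_{k+1}=y_k-\tau q_k/\|q_k\|$, increase $k$, and return to Step 1.

For $s>1$, let $\Theta_k(d)$ be the Taylor polynomial of degree $p$ of $\theta(y_k+d)$. If $\|F(y_k)\|\le1$, then (C) and the product rule show that $D^p\theta$ is $\nu$-Hölder on the unit ball about $y_k$. Hence there is $C_0\ge1$, depending only on $s$, such that for $\|d\|\le1$,

$$|\theta(y_k+d)-\Theta_k(d)|\le C_0\|d\|^{1+s},\qquad \|\nabla\theta(y_k+d)-\nabla\Theta_k(d)\|\le C_0\|d\|^s. \tag{3.1}$$

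**Algorithm 2** (for $s>1$)

Step 0 Put $y_0=0$, $\tau=(\varepsilon/(4C_0))^{1/s}$ and $k=0$.

Step 1 Let $d_k$ minimize $\Theta_k(d)+\frac\varepsilon2\|d\|$ over $\|d\|\le\tau$. If $\|d_k\|<\tau$, output $y_k+d_k$.

Step 2 Put $y_{k+1}=y_k+d_k$, increase $k$, and return to Step 1.

**Theorem 3.1** Under Assumption 1, the applicable algorithm outputs an $\varepsilon$-stationary point after $O(\varepsilon^{-(1+s)/s})$ evaluations. The constant depends only on $s$.

**Proof** We show that each execution of Step 2 decreases $\theta$ by at least $\varepsilon\tau/4$. This maintains $\|F(y_k)\|\le1$ and allows at most $2/(\varepsilon\tau)$ executions.

In Algorithm 1, symmetry and (C) give $\|q_k-\nabla\theta(y_k)\|\le\tau^s$, so the output is $\varepsilon$-stationary. For $\|d\|\le\tau$ we have $\|\nabla\theta(y_k+d)-\nabla\theta(y_k)\|\le\tau+\tau^s\le2\tau^s$. The decrease is therefore at least $\tau(\varepsilon/2-3\tau^s)=\varepsilon\tau/4$.

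In Algorithm 2, an interior minimizer satisfies $\|\nabla\Theta_k(d_k)\|\le\varepsilon/2$. A boundary minimizer satisfies $\Theta_k(d_k)\le\theta(y_k)-\varepsilon\tau/2$. Both claims now follow from (3.1). ∎

## 4 A hard function on a binary tree

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Take a complete binary tree with leaves at level $0$ and root at level $J\ge1$. Number its $T=2^{J+1}-1$ nodes in post-order: first the left subtree, then the right subtree, then the node itself. The root is node $T$. Write $a'$ and $a''$ for the left and right children of $a$.

Divide the nodes into $2J+1$ *classes*. The root forms one class. At every other level, the left children form one class and the right children form another.

Put
$$\eta_j=(j+2)^{-2},\qquad w_j=2^{j-J}\eta_j,\qquad \Delta_j=2^{j-J}\sum_{i=0}^j\eta_i.$$
Then $\Delta_0=w_0$, $\Delta_j=2\Delta_{j-1}+w_j\le2^{j-J}$, and $\prod_{j\ge0}(1-\eta_j)=\frac12$.

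Give each node a variable $t_a$, and set
$$e_a=\sigma(t_a-1),\qquad g_a=\sigma(t_a-3),\qquad \phi_a=(t_a+7)/14.$$
For a leaf, let $P_a=w_0\phi_a$. For a node of level $j\ge1$, let

$$\begin{gathered}M_a=2\Delta_{j-1}+w_j\phi_a,\qquad Q_a=P_{a'}+g_{a'}(P_{a''}+g_{a''}w_j\phi_a),\\ P_a=e_aM_a+(1-e_a)Q_a.\end{gathered} \tag{4.1}$$

Let $P=P_T$. As $t_a$ increases, $e_a$ first erases the dependence on the descendants of $a$. Then $g_a$ opens the next node.

We split $P$ by levels. Define
$$\omega_T=1,\qquad \omega_{a'}=\omega_a(1-e_a),\qquad \omega_{a''}=\omega_a(1-e_a)g_{a'}.$$
Put $A_a=w_0\phi_a$ for leaves, and $A_a=e_aM_a+(1-e_a)g_{a'}g_{a''}w_j\phi_a$ for other nodes. Expanding (4.1) gives

$$P=\sum_{j=0}^JG_j,\qquad G_j=\sum_{a\text{ of level }j}\omega_aA_a. \tag{4.2}$$

**Lemma 4.1** The following statements hold on $[-7,7]^T$.

(1) $G_j\ge0$ and $0\le P\le1$.

(2) Near any point, each sum $G_j$ has at most two terms that do not vanish identically. Together, these sums depend there on at most one variable from each class.

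(3) On the set where $t_a<1$ for all $a\ge k$, every $G_j$ is independent of the variables $t_a$ with $a>k$.

(4) If $t_T<4$, there is a node $a$, of some level $j$, with $t_a<4$ and $\partial P/\partial t_a\ge\eta_jw_j/28$.

**Proof** (1) All factors are nonnegative. Induction gives $0\le Q_a\le M_a\le\Delta_j$, and hence $0\le P_a\le\Delta_j$.

(2) Follow a path down from the root. From $a$, move to $a'$ if $t_{a'}<3$, and to $a''$ otherwise. In the first case $g_{a'}$ vanishes locally, and in the second case $1-e_{a'}$ does. By induction from the root, $\omega_a(1-e_a)$ vanishes locally for every node $a$ off the path. Thus only the root and the children of path nodes contribute terms or variables to (4.2). These nodes comprise one member of each class.

(3) Let $a>k$. On the stated set $e_a=g_a=0$, so $t_a$ can enter only through $\phi_a$. If $a$ is not a leaf, the coefficient of $\phi_a$ contains $g_{a''}=g_{a-1}=0$. If $a$ is a leaf, take the lowest right child among $a$ and its ancestors. Its left sibling is node $a-1$, so $\omega_a$ contains $g_{a-1}=0$.

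(4) For a node $a$ of level $j\ge1$, the inequality $Q_a\le M_a$ gives

$$\frac{\partial P_a}{\partial t_a}\ge\big(e_a+(1-e_a)g_{a'}g_{a''}\big)\frac{w_j}{14}. \tag{4.3}$$

For a node $i$ in the subtree of $a'$ or of $a''$, respectively,

$$\frac{\partial P_a}{\partial t_i}\ge(1-e_a)\frac{\partial P_{a'}}{\partial t_i},\qquad \frac{\partial P_a}{\partial t_i}\ge(1-e_a)g_{a'}\frac{\partial P_{a''}}{\partial t_i}. \tag{4.4}$$

Start at the root. Stop at a node $a$ of level $j$ if it is a leaf, if $e_a\ge\eta_j$, or if both $t_{a'}\ge4$ and $t_{a''}\ge4$. Otherwise move to $a'$ when $t_{a'}<4$, and to $a''$ when $t_{a'}\ge4$. In the latter case $g_{a'}=1$.

Every visited node has $t_a<4$. At the final node, (4.3) or the definition for leaves gives $\partial P_a/\partial t_a\ge\eta_jw_j/14$. The factors in (4.4) along the way have product at least $\prod_i(1-\eta_i)\ge\frac12$. ∎

## 5 Lower bound analysis

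Let $S\ge1$ be a number to be fixed later. Put
$$\gamma=2^{2/(2+s)},\qquad r_j=2^{-J/(1+s)}\gamma^j,\qquad m_j=2^{j-J}\ \ (j<J),\qquad m_J=S.$$
We have $2^{1/(1+s)}<\gamma<2$, so we may take $J$ large enough that $r_J\ge S$. The constants in Lemmas 5.1–5.3 depend only on $s$ and the fixed function $\sigma$.

Split $x\in\mathbb R^{n-1}$ into blocks $x_\beta$, one for each class $\beta$, of dimensions $d_\beta\ge294\ln T$. For a class of level $j$, write $\xi_\beta=x_\beta/r_j$. Give each node $a\in\beta$ a unit vector $u_a\in\{\pm d_\beta^{-1/2}\}^{d_\beta}$, and substitute

$$t_a=u_a^T\Lambda(\xi_\beta),\qquad \Lambda(\xi)=\big(1-\sigma(\|\xi\|-6)\big)\xi. \tag{5.1}$$

Here $\|\Lambda\|\le7$, and $\Lambda(\xi)=\xi$ for $\|\xi\|\le6$.

Let $\hat G_j=G_j$ for $j<J$, let $\hat G_J=G_J+Sg_T$, and let $\hat P=P+Sg_T$. We regard these as functions of $x$.

**Lemma 5.1** There are constants $C$ and $K\ge1$ such that, for $0\le k\le p+2$ and every class $\beta$ of level $j$,
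$$\|D^k\hat G_j\|\le Cm_jr_j^{-k},\qquad \|\nabla_{\xi_\beta}\hat P\|\le(K-1)m_j.$$

**Proof** By Lemma 4.1(2), $2^{J-j}G_j$ is locally a sum of at most four products. Their factors have the forms
$$1-e_a,\qquad g_a,\qquad 2^{J-j}e_aM_a,\qquad \eta_j(1-e_a)\phi_a,\qquad \eta_0\phi_a.$$
Each factor lies in $[0,1]$, depends on one variable $t_a$, and has uniformly bounded derivatives in it up to order $p+2$. Each product has at most one factor per class, and none of level below $j-1$.

The derivatives of $\Lambda$ along a line are bounded independently of the dimension, since every line lies in a plane through the origin. Along a unit-speed line in $x$, a factor of level $i$ therefore has $k$th derivative at most $(C'/r_i)^k$ in absolute value. By the Leibniz rule, the $k$th derivative of a product is at most
$$\Big(2C'\sum_{i\ge j-1}r_i^{-1}\Big)^k\le C''r_j^{-k}.$$
Polarization turns this into a bound on $D^kG_j$.

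A variable of level $j$ occurs only in those $G_i$ with $i\le j+1$. Hence $\|\nabla_{\xi_\beta}P\|$ is at most a constant times $\sum_{i\le j+1}2^{i-J}\le4m_j$. The additional term $Sg_T$ satisfies both estimates directly. ∎

Let $\Gamma(\rho)=\int_0^\rho\sigma(v-5)\,dv$. This convex function vanishes on $[0,5]$ and has slope $1$ on $[6,\infty)$. Define

$$\begin{gathered}H_j(x,z)=-r_j\tanh(z/r_j)\,\hat G_j(x)+Km_jz\sum_{\beta\text{ of level }j}\Gamma\big(\|(\xi_\beta,z/r_j)\|\big),\\ h=Sz+\sum_{j=0}^JH_j.\end{gathered} \tag{5.2}$$

The function $h$ is odd in $z$, and

$$\psi(x)=h_z(x,0)=S(1-g_T)-P+K\sum_{j=0}^J\ \sum_{\beta\text{ of level }j}m_j\Gamma(\|\xi_\beta\|). \tag{5.3}$$

Since $\hat G_j\ge0$, $\tanh'\le1$ and $\Gamma'\ge0$, we have

$$h_z(x,z)\ge\psi(x)\ge S(1-g_T)-1. \tag{5.4}$$

**Lemma 5.2** There is a constant $L\ge1$ such that $\|D^kh\|\le L$ for $2\le k\le p+1$, and $D^{p+1}h$ is $\nu$-Hölder with constant $L$. In particular, Lemma 2.1 applies to $h$.

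**Proof** The smooth function $\zeta\,\Gamma(\|(\xi,\zeta)\|)$ equals $\zeta\|(\xi,\zeta)\|$ plus a linear function outside the ball of radius $6$. Its derivatives of each order $k\ge2$ are therefore bounded. The bounds do not depend on the dimension, since along a line $\xi$ stays in a plane through the origin. Together with Lemma 5.1, this gives

$$\|D^kH_j\|\le Cm_jr_j^{1-k},\qquad 2\le k\le p+2. \tag{5.5}$$

The two sums
$$\sum_{j<J}m_jr_j^{-1}=r_J^{-1}\sum_{j<J}(\gamma/2)^{J-j},\qquad \sum_{j<J}m_jr_j^{-1-s}=\sum_{j<J}(2/\gamma^{1+s})^j$$
are bounded independently of $J$. For $1\le\lambda\le1+s$ we have $r_j^{-\lambda}\le r_j^{-1}+r_j^{-1-s}$ and $m_Jr_J^{-\lambda}\le1$. Thus $\sum_jm_jr_j^{-\lambda}$ is bounded for these $\lambda$. Summing (5.5) bounds $D^kh$ for $2\le k\le p+1$.

The cases $k=p+1$ and $k=p+2$ of (5.5) also give
$$\|D^{p+1}H_j(y)-D^{p+1}H_j(\bar y)\|\le2Cm_jr_j^{-p}\min\Big\{1,\frac{\|y-\bar y\|}{r_j}\Big\}\le2Cm_jr_j^{-1-s}\|y-\bar y\|^\nu.$$
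Summing over $j$ proves the Hölder bound. ∎

Put $c_1=\frac1{308}\inf_{j\ge0}\eta_j^2(2/\gamma)^j$. It is positive because $\gamma<2$.

**Lemma 5.3** If $\|\nabla\psi(x)\|<c_12^{-Js/(1+s)}$, then $|\psi(x)|\le2K+2$.

**Proof** For every class $\beta$ of level $j$, the hypothesis gives

$$\|\nabla_{\xi_\beta}\psi\|\le r_j\|\nabla\psi\|<c_1\gamma^j2^{-J}\le\eta_jw_j/308. \tag{5.6}$$

If $\|\xi_\beta\|\ge6$, then (5.3) and Lemma 5.1 give $\|\nabla_{\xi_\beta}\psi\|\ge m_j$, contrary to (5.6). Hence $\|\xi_\beta\|<6$ for all $\beta$, and locally $t_a=u_a^T\xi_\beta$.

Suppose that $t_T<4$. Take the node $a$ of Lemma 4.1(4), and let $\beta$ be its class. By Lemma 4.1(2) and the monotonicity of $g_T$,
$$\nabla_{\xi_\beta}\hat P=\mu u_a\quad\text{with}\quad\mu\ge\eta_jw_j/28.$$
Put $v=5u_a-\xi_\beta$. Then $\|v\|\le11$ and $u_a^Tv>1$. The convex function $\Gamma(\|\cdot\|)$ is minimal at $5u_a$, so its derivative at $\xi_\beta$ along $v$ is nonpositive. Therefore $v^T\nabla_{\xi_\beta}\psi\le-\eta_jw_j/28$, again contrary to (5.6).

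Thus $t_T\ge4$. Then $g_T=1$, $\nabla g_T=0$, and locally $P=M_T$. In the sum in (5.3), the classes below the root contribute at most $2K$. For the root class $\beta$, use $\Gamma\le\Gamma'$ on $[0,6]$ to obtain
$$KS\,\Gamma(\|\xi_\beta\|)\le KS\,\Gamma'(\|\xi_\beta\|)\le\|\nabla_{\xi_\beta}\psi\|+w_J/14\le2.$$
Hence $-1\le\psi(x)\le2K+2$. ∎

We can now prove the main result.

**Theorem 5.1** Let $s>0$ and $0<\delta<\frac12$. There are positive constants $c,C,\varepsilon_0$, depending only on $s$ and $\delta$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge C\ln^2(1/\varepsilon)$, there is a finite family of maps on $\mathbb R^n$, all satisfying Assumption 1, such that:

(1) Every member $F$ has a zero, and $F(0)\ne0$.

(2) For every member, all $\varepsilon$-stationary points satisfy $\|F(y)\|\le\delta\|F(0)\|$.

(3) For every method that uses at most $c\,\varepsilon^{-(1+s)/s}$ evaluations, there is a member on which, with probability at least $1-\delta$, all evaluation points and the output satisfy $\|F(y)\|\ge(1-\delta)\|F(0)\|$. In particular, none of these points is $\varepsilon$-stationary.

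**Proof** Put $C_2=2K+2+40L^2$ and $S=1+C_2/\delta$. This choice is allowed because $K$ and $L$ do not depend on $S$. For every choice of the vectors $u_a$, let $f=h+9L^2B(z)$ and $F=\nabla f$. We normalize at the end.

*Zeros and level sets.* By (5.3), $\|F(0)\|=\psi(0)\in[S-1,S]$. At the point $x$ whose root block is $5r_Ju_T$ and whose other blocks vanish, $\psi=-P\le0$. Since $F(x,0)=(0,\psi(x))$, the map $F$ has a zero. Also $f_z\ge\psi(x)+B'(z)\to\infty$ as $\|(x,z)\|\to\infty$, so all level sets of $\theta$ are bounded.

*Stationary points.* Suppose that

$$\|\nabla\theta(x,z)\|\le\tfrac1{10}c_12^{-Js/(1+s)}. \tag{5.7}$$

If $f_z\ge1+B'(z)$, then Lemmas 2.1 and 5.3 give $|z|\le4$ and $\|F(x,0)\|\le2K+2$. Since $\|F'\|\le10L^2$, we get $\|F(x,z)\|\le C_2$.

Otherwise, (5.4) gives $-1+9B'(z)\le f_z<1+B'(z)$. Then $B'(z)<\frac14$, so $|f_z|\le2$ and, by (2.1), $|z|\le4$. Hence $\|F(x,z)\|\le2+4L\le C_2$.

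In both cases, (5.7) implies $\|F(x,z)\|\le\delta(S-1)\le\delta\|F(0)\|$.

*Evaluations.* Choose the vectors $u_a$ independently and uniformly. Consider a method with at most $T-1$ evaluations. By repeating points if necessary, assume that it evaluates at $y_1,\dots,y_{T-1}$ and outputs $y_T$.

Let $f^{[k]}$ be given by the same formula as $f$, with $u_a$ replaced by $0$ for $a>k$. By Lemma 4.1(3), $f$ and $f^{[k]}$ agree near every point at which $t_a<1$ for all $a\ge k$.

Consider the auxiliary run in which the $k$th evaluation is answered from $f^{[k]}$. If the method is undefined on some sequence of answers, let it choose the origin. In this run, $y_k$ depends only on the random seed and on $u_1,\dots,u_{k-1}$. For $a\ge k$, Hoeffding's inequality and $\|\Lambda\|\le7$ give
$$\Pr\{t_a(y_k)\ge1\}\le\exp(-d_\beta/98)\le T^{-3}.$$
So with probability at least $1-1/T$, we have $t_a(y_k)<1$ for all $1\le k\le a\le T$. On this event, induction on $k$ shows that the auxiliary run is the true run on $f$. Moreover $g_T=0$ at every $y_k$, so (5.4) gives
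$$\|F(y_k)\|\ge S-1\ge(1-\delta)\|F(0)\|.$$
By averaging, some fixed choice of the vectors has this property with probability at least $1-1/T$ over the seed.

*Normalization.* By Lemma 5.2 and the definition of $B$, there is $Z\ge S$, depending only on $s$ and $\delta$, such that $F/Z$ satisfies Assumption 1. Dividing $f$ by $Z$ divides $\nabla\theta$ by $Z^2$ and leaves the other arguments unchanged. Let $J$ be the largest integer with
$$\varepsilon\le\frac{c_1}{10Z^2}\,2^{-Js/(1+s)}.$$
For small $\varepsilon$ we have $r_J\ge S$, $1/T\le\delta$ and $T-1\ge2^J\ge c\,\varepsilon^{-(1+s)/s}$. The construction needs only
$$n\ge1+(2J+1)\lceil294\ln T\rceil,$$
and the right side is $O(\ln^2(1/\varepsilon))$. ∎

**Remarks** Theorems 3.1 and 5.1 show that the best dimension-free form of (1.3) under Assumption 1 has order $k^{-s/(1+s)}$ after $k$ evaluations. For Lipschitz Jacobians this is $k^{-1/2}$. No matrix update, line search or use of exact derivatives improves on the order attained with (1.2) alone.

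The exponent $(1+s)/s$ is unbounded as $s\to0$. If the Jacobian is only assumed bounded and continuous, as in parts (A)–(C) in Reference [1], then no method has an evaluation bound polynomial in $n$ and $1/\varepsilon$.

## 6 Results on the dimension

In this section $s=1$. In fixed dimension, Whitney's extension construction [13] can take the place of (5.2) and gives a general reduction.

**Theorem 6.1** For every $N$ there is $C_N$ with the following property. Let $0<\varepsilon\le1$. Suppose that a method finds an $(\varepsilon/C_N)$-stationary point with $k$ evaluations of $(f,F,F')$, for every $F$ on $\mathbb R^{N+1}$ satisfying Assumption 1. Then $1+C_Nk$ evaluations of $(W,\nabla W)$ suffice to find $x$ with $\|\nabla W(x)\|\le\varepsilon$, for every $W:\mathbb R^N\to\mathbb R$ with $1$-Lipschitz gradient and $W(0)-\inf W\le1$. The guaranteed success probability is preserved.

**Proof** Constants in this proof depend only on $N$. Put
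$$V=W-W(0)+2+\tfrac\varepsilon2\sqrt{1+\|x\|^2},\qquad \psi=\sqrt V.$$
Then $V\ge1$, $V\to\infty$ at infinity, and $\nabla V$ is $2$-Lipschitz. Hence $\|\nabla V\|^2\le4V$. From $\nabla V=2\psi\nabla\psi$ it follows that $\|\nabla\psi\|\le1$ and that $\nabla\psi$ is $2$-Lipschitz.

Let $\ell_v$ be the affine Taylor polynomial of $\psi$ at $v$. The function $\chi(t)=\sigma(t+1)-\sigma(t)$ is supported in $[-1,1]$, and its integer translates sum to $1$. Put $h_0(x,0)=0$ and, for $z\ne0$,
$$h_0(x,z)=z\sum_{l\in\mathbb Z}\ \sum_{v\in2^l\mathbb Z^N}\Big[\chi(\log_2|z|-l)\prod_{i=1}^N\chi\big(2^{-l}(x_i-v_i)\big)\Big]\ell_v(x).$$

Near a point $(\bar x,z)$ with $z\ne0$, at most $3^{N+1}$ terms occur, and they satisfy $\|v-\bar x\|\le2\sqrt N|z|$. The weights in brackets sum to $1$ and have $i$th derivatives of size $O(|z|^{-i})$. At $\bar x$, the difference $\ell_v-\ell_{\bar x}$ has value $O(|z|\min\{1,|z|\})$ and gradient $O(\min\{1,|z|\})$. Therefore

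$$\|D^i(h_0-z\ell_{\bar x})(\bar x,z)\|\le C|z|^{2-i}\min\{1,|z|\},\qquad 0\le i\le3. \tag{6.1}$$

Thus $D^2h_0$ and $D^3h_0$ are bounded for $z\ne0$. Moreover $h_0$, $Dh_0$ and $D^2h_0$ extend continuously to $z=0$, with values determined by $\psi(x)$ and $\nabla\psi(x)$. So $h_0$ is $C^2$ with a bounded Lipschitz Hessian.

By (6.1) and (2.1), $|\partial_zh_0-\psi|\le C'B'(z)$. Hence $h=h_0+C'B(z)$ is odd in $z$ and satisfies $h_z\ge\psi\ge1$ and $h_z(x,0)=\psi(x)$. Lemma 2.1 gives a symmetric system for which, at every $(x,z)$,
$$\|\nabla W(x)\|\le2\psi\|\nabla\psi\|+\varepsilon/2\le18\|\nabla\theta(x,z)\|+\varepsilon/2.$$
We have $\|F(0)\|\le2$ and $f_z\ge\psi+B'$, so division by a constant makes Assumption 1 hold. After one evaluation of $W(0)$, each evaluation of $(f,F,F')$ costs at most $3^{N+1}$ evaluations of $(W,\nabla W)$. ∎

**Remarks** Every lower bound for value-and-gradient methods in a fixed dimension $N$ therefore passes to symmetric systems in dimension $N+1$. The preprints [8] and [9] report the order $\varepsilon^{-2}$ for $N\ge7$, and the same order up to logarithms for $N\ge6$, respectively. Granting these bounds in that model, they hold for symmetric systems in $8$ and $7$ variables, respectively. We have not checked their proofs, and none of our theorems depends on them.

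Finally we show that no such embedding exists with dimension-free constants. The chain of Reference [7] is
$$W_N(x)=-\Phi(x_1)+\sum_{i=2}^N\big[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big],$$
where $\Phi>0$, $\Psi=0$ on $(-\infty,\frac12]$, and $\Psi(1)=1$. The next proof uses Lindeberg's replacement argument. It is in the spirit of the known obstructions to smooth approximation in Hilbert space [14].

**Theorem 6.2** Let $\varepsilon,r>0$. Suppose that $f$ has an $L$-Lipschitz Hessian on $\mathbb R^{N+1}$, and that $f_z(x,0)-\varepsilon rW_N(x/r)$ is constant. Then $L\ge c\,\varepsilon N^{1/3}/r$ for all large $N$, with an absolute constant $c>0$.

**Proof** By scaling, assume $\varepsilon=r=1$. The function $(f(x,\tau)-f(x,-\tau))/(2\tau)$ is within $L\tau^2/6$ of $f_z(x,0)$, and its Hessian is $(L/\tau)$-Lipschitz.

Take independent random variables $X_i$ and $Y_i$. Let $X_i=\pm\frac12$ with equal probabilities. Let $Y_i=1$ with probability $\frac15$, and $Y_i=-\frac14$ otherwise. Both have mean $0$ and variance $\frac14$. Replace the coordinates one at a time and expand to second order. This gives
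$$|\mathbb EW_N(X)-\mathbb EW_N(Y)|\le\frac{L\tau^2}3+\frac{NL}{3\tau}.$$
On the other hand, $\mathbb EW_N(X)=-\mathbb E\Phi(X_1)$ and $\mathbb EW_N(Y)=-\frac{N+4}5\mathbb E\Phi(Y_1)$. Taking $\tau=N^{1/3}$ proves the claim. ∎

The scaled chain falls from its initial value by at least a constant times $\varepsilon rN$. If this fall and $L$ are both bounded, Theorem 6.2 forces $N=O(\varepsilon^{-3/2})$. So the chain cannot be embedded in this way at the length $\varepsilon^{-2}$ reached by the tree.
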